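# A One-Inequality Proof of the Guarantee for Lagrange Multiplier Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning problems with very many constraints, the Lagrange multipliers can be produced by a model instead of being stored individually. Narasimhan et al. proved that an approximate mixed equilibrium of the resulting game is approximately optimal and approximately feasible. We derive their theorem, with the same constants, from one chain of three inequalities. Optimality needs no argument of its own, since it is the case in which the violation function is zero. The proof uses no lemma and no optimal solution. We also show that each hypothesis is necessary, and that the chain gives the exact trade-off between the two guarantees.

## 1 Introduction

Fairness requirements over intersectional groups, or over the queries of a ranking problem, can produce too many constraints for each to have its own free Lagrange multiplier. Narasimhan et al. [1] therefore learn a *multiplier model*. Their main result (Theorem 1 in [1]) gives two guarantees for an approximate equilibrium. One bounds the suboptimality, and the other bounds the infeasibility as measured by a *violation function* $\Phi$.

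Their proof picks an optimal feasible point and substitutes it into the equilibrium condition twice, once for each guarantee. Our observation is that the assumption they use for optimality, that the model can output zero, makes $\Phi\equiv0$ a violation function. A single bound on "objective plus weighted violation" therefore contains both guarantees. That bound holds against every feasible point, so no optimal point has to be picked.

The original proof is already short and elementary, and the gain is correspondingly modest. We remove one of its two derivations and an existence assumption. We do not claim a new technique.

We make three contributions: (i) in Section 5 and Appendix A, we prove the full theorem from one chain; (ii) in Section 5.1, we use the example of Section 4 to show that the chain loses nothing; (iii) in Section 5.2, we show that none of the facts it invokes can be omitted.

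## 2 Related Work

The closest argument, and the simplest earlier proof of this theorem that we know of, is that of Narasimhan et al. [1] themselves. It adapts Agarwal et al. [2, Lemmas 1–3], who take multipliers in an $\ell_1$ ball, prove approximate complementary slackness, and deduce optimality and feasibility in two further lemmas. Cotter et al. [3, Appendix A] allow $\ell_p$ balls. They too make a separate substitution for each guarantee, and their feasibility bound is a different one, depending on the norm of the equilibrium multiplier.

Bounding the objective and the violation together is a known idea. Such a bound occurs inside the feasibility proofs of both [1] and [2], after optimality has been established separately. In convex optimization, it is standard to read both guarantees off a bound of this form, with the help of an optimal dual solution; see Beck [4, Theorem 3.60] and Efroni et al. [5, Theorem 42]. We apply that arrangement to the ingredients of [1], with the zero violation function supplying the optimality claim.

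More recently, Boero et al. [6] proved optimality and feasibility guarantees for parametric multipliers. Their result concerns a deterministic predictor and assumes convex losses and a Slater condition, so it does not cover the theorem considered here.

## 3 Multiplier Models

We work in the setting of [1]. Given $g:\Theta\to\mathbb R$ and $\vec h=(h_1,\dots,h_m):\Theta\to\mathbb R^m$, not necessarily convex, call $\theta$ *feasible* if $h_i(\theta)\le0$ for every $i$, and put

$$g_{\rm opt}:=\inf_{\theta\text{ feasible}}g(\theta).\tag{1}$$

A multiplier model is a map $\vec\lambda:\Gamma\to\mathbb R^m_+$. For a weight $R>0$, the associated Lagrangian is

$$\mathcal L(\theta,\gamma):=g(\theta)+R\left\langle\vec\lambda(\gamma),\vec h(\theta)\right\rangle.\tag{2}$$

Mixed strategies are random variables $\theta^*$ in $\Theta$ and $\gamma^*$ in $\Gamma$. As in [1], all expectations that appear are understood to exist. For $\epsilon>0$, the pair is an *$R\epsilon$-approximate mixed Nash equilibrium* if

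$$\sup_{\gamma\in\Gamma}\mathbb E\left[\mathcal L(\theta^*,\gamma)\right]-\inf_{\theta\in\Theta}\mathbb E\left[\mathcal L(\theta,\gamma^*)\right]\le R\epsilon.\tag{3}$$

We call the left-hand side the *gap*.

## 4 Simple Example: Two Points and One Constraint

Fix $u\in\mathbb R$ and $v\ge0$, and take

$$\Theta=\{0,1\},\qquad g(\theta)=u\theta,\qquad h(\theta)=\theta,\qquad \Gamma=[0,v],\qquad \lambda(\gamma)=\gamma.$$

Only $\theta=0$ is feasible, so $g_{\rm opt}=0$. The strategy $\theta^*=1$ has suboptimality $u$, and the largest penalty $\lambda(\gamma)h(1)$ that the model can assign to it is $v$. Against $\gamma^*=v$, the gap is

$$(u+Rv)-\min\{0,\,u+Rv\}=\max\{0,\,u+Rv\}.\tag{4}$$

**Discussion:** Here the equilibrium condition sees suboptimality and violation only through the sum $u+Rv$. This suggests bounding that sum directly.

## 5 Analysis

The following definition and assumption are from [1]. We write a supremum where they write a maximum, which can only enlarge the class of violation functions.

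**Definition 1. (Violation function)** *A map $\Phi:\mathbb R^m\to\mathbb R_+$ is a violation function if every random variable $\theta^*$ in $\Theta$ satisfies*

$$\Phi\left(\mathbb E[\vec h(\theta^*)]\right)\le\sup_{\gamma\in\Gamma}\left\langle\vec\lambda(\gamma),\mathbb E[\vec h(\theta^*)]\right\rangle.$$

**Assumption 1.** *The zero vector lies in the range of $\vec\lambda$.*

**Theorem 1** (Narasimhan et al. [1]). *Suppose that a feasible point exists, and that Assumption 1 and Equation 3 hold. Then*

$$\mathbb E[g(\theta^*)]\le g_{\rm opt}+R\epsilon.\tag{5}$$

*Moreover, for every violation function $\Phi$ and every $G\ge\sup_\Theta g-\inf_\Theta g$,*

$$\Phi\left(\mathbb E[\vec h(\theta^*)]\right)\le G/R+\epsilon.\tag{6}$$

*For $R=1/\sqrt\epsilon$, the right-hand sides are $g_{\rm opt}+\sqrt\epsilon$ and $G\sqrt\epsilon+\epsilon$.*

*Proof.* In Appendix A. □

The proof does not need the infimum in Equation 1 to be attained, and the hypotheses do not ensure that it is: consider $\Theta=(0,1]$, $g(\theta)=\theta$ and $\vec h\equiv0$. The argument in [1] starts from a minimizer, so it needs a routine amendment in such cases.

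### 5.1 Tightness

The chain in the proof bounds the sum suggested by Section 4. That bound cannot be improved.

**Proposition 1.** *Fix $R,\epsilon>0$ and $0\le G<\infty$. Over all instances of Theorem 1 with these constants, the attainable values of*

$$u=\mathbb E[g(\theta^*)]-g_{\rm opt},\qquad v=\Phi\left(\mathbb E[\vec h(\theta^*)]\right)$$

*are exactly the pairs with $|u|\le G$, $v\ge0$ and $u+Rv\le R\epsilon$.*

*Proof.* In Appendix A. □

In particular, the pair $(-G,\,G/R+\epsilon)$ gives equality in Equation 6. When $G\ge R\epsilon$, the pair $(R\epsilon,0)$ gives equality in Equation 5.

### 5.2 Necessity of the Hypotheses

The proof of Theorem 1 appeals once to each of six facts: the existence of a feasible point, the inequality in Definition 1, Equation 3, the non-negativity of the multipliers, Assumption 1, and the condition on $G$. Any proof must use all six.

**Proposition 2.** *Theorem 1 becomes false if any one of these six hypotheses is deleted, even for $R=\epsilon=1$.*

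*Proof.* In Appendix A. □

Assumption 1 is needed only to ensure that some violation function exists. Since violation functions are non-negative, any one of them can replace $\Phi\equiv0$ in the proof of Equation 5.

## Broader Impact

This note changes no algorithm, and the guarantee keeps its limitations. It concerns a stochastic model in expectation, and it controls only those violations that the multiplier model can penalize. It should not be read as a certificate that every individual fairness constraint holds.

## A Proofs

**Theorem 1** (restated). *If a feasible point exists, and Assumption 1 and Equation 3 hold, then*

$$\mathbb E[g(\theta^*)]\le g_{\rm opt}+R\epsilon\qquad\text{and}\qquad\Phi\left(\mathbb E[\vec h(\theta^*)]\right)\le G/R+\epsilon,$$

*the latter for every violation function $\Phi$ and every $G\ge\sup_\Theta g-\inf_\Theta g$.*

*Proof.* Let $\theta$ be feasible and let $\Phi$ be a violation function. By Definition 1, Equation 3, and $\vec\lambda\ge0\ge\vec h(\theta)$, in that order,

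$$\mathbb E[g(\theta^*)]+R\,\Phi\left(\mathbb E[\vec h(\theta^*)]\right)\;\le\;\sup_{\gamma\in\Gamma}\mathbb E[\mathcal L(\theta^*,\gamma)]\;\le\;\mathbb E[\mathcal L(\theta,\gamma^*)]+R\epsilon\;\le\;g(\theta)+R\epsilon.\tag{7}$$

Assumption 1 permits $\Phi\equiv0$, and the infimum over feasible $\theta$ then gives the first claim. The second follows because $g(\theta)-\mathbb E[g(\theta^*)]\le G$. □

**Proposition 1** (restated). *The attainable pairs $(u,v)$ are exactly those with $|u|\le G$, $v\ge0$ and $u+Rv\le R\epsilon$.*

*Proof.* Both $\mathbb E[g(\theta^*)]$ and $g_{\rm opt}$ lie between $\inf_\Theta g$ and $\sup_\Theta g$, so $|u|\le G$. We have $v\ge0$ by definition. Taking the infimum over feasible $\theta$ in Equation 7 gives $u+Rv\le R\epsilon$.

Conversely, given such a pair, take the example of Section 4 with $\Phi(z)=\max_{\gamma\in[0,v]}\gamma z$, which is a violation function. The problem is feasible, Assumption 1 holds, and $\sup g-\inf g=|u|\le G$. By Equation 4, the gap is at most $R\epsilon$. The suboptimality is $u$, and the violation is $\Phi(1)=v$. □

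**Proposition 2** (restated). *None of the six hypotheses can be deleted, even for $R=\epsilon=1$.*

*Proof.* Take $m=1$, $\Theta=\{0,1\}$, $\lambda(\gamma)=\gamma$ and $\theta^*=1$, and write $z_+=\max\{z,0\}$. In the notation of Proposition 1, the conclusions of Theorem 1 read $u\le1$ and $v\le G+1$. By direct substitution, each row below satisfies all the hypotheses except the one named, and violates a conclusion.

| Deleted hypothesis | $g(\theta)$ | $h(\theta)$ | $\Gamma$ | $\gamma^*$ | $\Phi(z)$ | $G$ | Gap | Failure |
|---|---|---|---|---|---|---|---|---|
| A feasible point exists | $0$ | $1$ | $\{0,2\}$ | $2$ | $2z_+$ | $0$ | $0$ | $v=2$ |
| Inequality in Definition 1 | $0$ | $\theta$ | $\{0\}$ | $0$ | $2$ | $0$ | $0$ | $v=2$ |
| Equation 3 | $2\theta$ | $\theta$ | $\{0\}$ | $0$ | $0$ | $2$ | $2$ | $u=2$ |
| $\lambda\ge0$ | $2\theta$ | $\theta-1$ | $\{-2,0\}$ | $-2$ | $0$ | $2$ | $0$ | $u=2$ |
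| Assumption 1 | $2\theta$ | $-\theta$ | $\{2\}$ | $2$ | none | $2$ | $0$ | $u=2$ |
| Condition on $G$ | $-2\theta$ | $\theta$ | $\{0,2\}$ | $2$ | $2z_+$ | $0$ | $0$ | $v=2$ |

In the fifth row no violation function exists, and the conclusion that fails, Equation 5, does not involve one. □
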